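# Efficient Private Learning from Order-Independent Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Every class that is online learnable with finitely many mistakes is PAC learnable with differential privacy. The known conversions are computationally inefficient, and Bun, Cohen and Desai [ALT '24] proved, under cryptographic assumptions, that no efficient conversion handles all online learners. This leaves open which online learners can be converted efficiently.

Our main result is a polynomial-time, black-box conversion for every online learner that is *conservative* (it changes its hypothesis only after a mistake) and *order-independent* (permuting past examples does not change its hypothesis). The sample complexity is polynomial in the mistake bound. Under the same cryptographic assumptions, neither condition can be dropped. Applications include efficient private learners for integer lattices and permutation groups, and oracle-efficient private learners for classes of bounded eluder dimension. For the closure algorithm, we also obtain replicability. Our main building block is a private peeling procedure. It extends the stable partition behind the replicable parity learner of Noivirt, Sorrell and Tsfadia to learners with no algebraic structure.

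## 1 Introduction

Differential privacy [DMNS06] and mistake-bounded online learning [Lit88] admit the same binary concept classes: those of finite Littlestone dimension [ABLMM22]. In one direction, this equivalence is now almost tight. After polynomial bounds in [GGKM21, Lyu26], Moran and Yan [MY26] showed that a class with mistake bound $M$ is privately PAC learnable from $O(M\log M)$ examples. These results do not preserve running time. Their algorithms rely on the Littlestone dimensions of version spaces and cannot take advantage of a fast online learner.

Bun [Bun20] asked whether the conversion can be made efficient. Bun, Cohen and Desai [BCD24] showed that in general it cannot: under cryptographic assumptions, some class has an efficient online learner but no efficient private learner. Their motivating question, of when private learners can be made computationally efficient [BCD24, Question 1.1], therefore takes the following form.

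> *Which efficient online learners can be turned into efficient private learners?*

The standard general route to efficient private learning is the simulation of statistical queries (SQ) [Kea98, BDMN05]. Beyond the SQ model, algorithms have been designed one problem at a time, notably for parities [KLNRS11, NST26] and for linear algebra over fields [KMMST25]. To our knowledge, no efficient private learner was known even for integer lattices, whose online learner dates back to [HSW92].

In this work, we identify two conditions on the input-output behavior of an online learner that together suffice for an efficient conversion. We also show that neither suffices alone.

Our starting point is the replicable parity learner of Noivirt, Sorrell and Tsfadia [NST26]. It uses the stable partition of [KMMST25] to peel bases off the sample. The resulting spans form a chain, a chain of subspaces is short, and so some span repeats often enough to be released. We observe that, for the learners we consider, a mistake bound is a bound on the length of such chains. The difficulty is that the stability of the peeling comes from linear algebra and has to be obtained in another way.

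### 1.1 Our Results

We consider deterministic online learners with the following properties on realizable sequences.

1. **Conservativeness:** The hypothesis does not change after an example on which it was correct.
2. **Order independence:** The hypothesis, as a bit string, does not depend on the order of the past examples.

One example is the learner that predicts with the first consistent concept in a fixed ordering. Another is the closure algorithm for an intersection-closed class.

**Theorem 1 (Online to Private).** *Let $\mathcal A$ be a conservative, order-independent online learner with mistake bound $M$. There is an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity $\mathrm{poly}(M,\log\frac1{\alpha\beta\delta})/(\alpha\varepsilon)$. It uses $\mathcal A$ as a black box, and runs in polynomial time if $\mathcal A$ does.*

The output is one of the hypotheses of $\mathcal A$, so properness is preserved. The building block is a guarantee for worst-case datasets.

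**Theorem 2 (Private Peeling).** *For $\mathcal A$ as above, there is an $(\varepsilon,\delta)$-differentially private algorithm that makes polynomially many calls to $\mathcal A$. Given any $n$ realizable examples, with probability $1-\beta$ it outputs a hypothesis that errs on at most $\mathrm{poly}(M,1/\varepsilon,\log\frac n{\beta\delta})$ of them.*

For the closure algorithm, we also get replicability. The *height* of an intersection-closed class is the largest number of strict inclusions in a chain of its concepts.

**Theorem 3 (Replicable Closure).** *An intersection-closed class of height $M$ with efficiently computable closures has a polynomial-time $\rho$-replicable $(\alpha,\beta)$-PAC learner with sample complexity $\mathrm{poly}(M,1/\rho,\log\frac1{\alpha\beta})/\alpha$.*

**Corollary 1.** *The following have polynomial-time private PAC learners over arbitrary distributions.*

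1. *Sublattices of $\mathbb Z^r$, on examples of bounded bit length, and subgroups of the symmetric group $S_r$. These also have polynomial-time replicable learners.*
2. *Nested differences of polynomially many such lattices or subgroups.*
3. *Every finite class of polynomial eluder dimension, given an oracle for its first consistent concept in a fixed ordering. For linear functions over $\mathbb Z_q$, with any modulus $q$, no oracle is needed.*
4. *Weighted automata over a finite field, given membership queries to the target. Here the sample is private, the target is fixed, and only the final automaton is released.*

The classes in item 1 contain the zero sets of parities, so they are not efficiently SQ-learnable. Finally, each assumption of Theorem 1 is needed.

**Proposition 1.** *Under the cryptographic assumptions of [BCD24], there is a class with no efficient private PAC learner for which any two of the following are achieved by a polynomial-time online learner: conservativeness, order independence, and a polynomial mistake bound.*

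Our sample bounds are larger than the inefficient bound of [MY26], and we have not optimized the exponents. We do not know whether Theorem 1 holds with replicability in place of privacy.

### 1.2 Paper Structure

Section 2 explains the ideas, Section 3 discusses earlier work, and Section 4 collects definitions and tools. Section 5 presents the peeling algorithm, and Section 6 derives the private learner. Section 7 treats replicability, and Section 8 the limits of the conversion. The proofs are in Appendices A–F.

## 2 Technical Overview

Write $A(T)$ for the learner's hypothesis on a set $T$ of examples. The two conditions make $A$ resemble the linear span in two ways. Along any chain of sets, $A$ changes at most $M$ times. Also, every $T$ has a *basis*: a subset $B$ of size at most $d\le M$ with $A(B)=A(T)$.

If $A$ returned the same hypothesis on most random subsamples, we could release that hypothesis by a noisy vote. This fails already for spans, which can be unstable at every polynomial sample size [NST26, Proposition 1]. The stable partition overcomes this by peeling off bases until the span repeats. It is stable because of the exchange property: removing one vector displaces just one other vector in each layer. For a general learner, removing one example may replace a whole basis. The two runs then differ in many examples, and the difference can grow in every layer.

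**Private Peeling (Theorem 2).** We keep the peeling and the chain argument, but choose the examples to peel by a vote. Let $I$ index the surviving examples $z_j$. An *$m$-subsample* $T$ of $I$ contains each index independently with probability $1/m$. Call a hypothesis *light* if it errs on at most $100dm$ indices of $I$. The *influence* of $j\in I$ is

$$\mathrm{Inf}_I(j)=\Pr_T\big[A(T)\text{ is light and errs on }z_j\big].$$

Our key lemma says that either the subsamples already agree, or removing the influential examples moves a typical subsample down its chain.

**Lemma 1.** *Suppose the examples indexed by $I$ are realizable, and let $T$ be an $m$-subsample of $I$.*

1. *$A(T)$ is light with probability at least $0.99$.*
2. *Let $I'\subseteq I$ contain only indices of influence at most $1/(100d)$. If no value of $A(T)$ has probability at least $0.9$, then $\Pr[A(T\cap I')\ne A(T)]\ge0.03$.*

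The reason is that two hypotheses that are correct on each other's bases are *equal*, since both equal the hypothesis on the union of the bases. If peeling leaves $A(T)$ unchanged, then $T$ has a basis of low-influence examples, and an independent hypothesis is likely to be correct on all of it. Thus approximate agreement on single examples forces exact agreement of bit strings.

The surviving sets are nested, so the hypothesis of a fixed subsample changes at most $M$ times. By Lemma 1, the subsamples must agree within $O(M)$ rounds. The total influence is at most $100dm$, so each round removes $O(d^2m)$ examples.

For privacy, we estimate influences by letting many subsamples vote against the examples they get wrong, and we add Gaussian noise to every count. One example lies in few subsamples, and each subsample casts votes of total weight $O(dm)$. Up to logarithmic factors, the counts therefore have $\ell_2$-sensitivity $\sqrt{dm}$, while the removal threshold is $m/d$. For polynomially large $m$, the noise hides the effect of any one example on the survival of all the others.

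**Replicable Closure (Theorem 3).** For closure operators, the deterministic stable partition still works. The layers of two neighboring inputs can be very different, but we show that their closures interlace. We then follow [NST26]: the Efron–Stein inequality turns low $\ell_2$-sensitivity into agreement between independent samples, and a shared random choice avoids the few places where the chain changes.

## 3 Related Work

The closest works are [KMMST25] and [NST26]. The first introduced the stable partition, used it for private linear algebra, and noted that it applies to matroids. The second showed that its multiplicities concentrate across independent samples, and obtained a replicable parity learner. Theorem 3 extends this analysis to closure operators without the exchange property. Theorems 1 and 2 dispense with the closure operator as well.

The computational relation between online and private learning was studied in [GHM19, Bun20, BCD24], the last of which builds on [BZ16]. Its replicable counterpart was studied in [KKVZ24]. Particular online algorithms, such as Winnow [BF26], have private versions. Winnow and the Perceptron depend on the order of the examples and are outside our theorem. The private composition theorems of [ABMS20, KT26] apply to nested differences, but concern sample complexity rather than running time. Oracle-efficient private learners are known for classes with small separator sets [NRW19].

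Several of our ingredients are known. The map $A$ defines a violator space [GMRS08], and its bases behave like a stable compression scheme [BHMZ20]. The equality criterion for two bases is a form of the non-clashing condition of [KW07]. Part 1 of Lemma 1 follows from the sampling lemma of [Cla95, GW01], whose short proof we include. Noisy voting over subsamples comes from [NRS07, TS13, PAEGT17], and privately filtering data before aggregation appears in [TCKMS22]. The new step is part 2 of Lemma 1 and its use to bound the number of private filtering rounds by the mistake bound.

## 4 Preliminaries

### 4.1 Notation

We write $[n]=\{1,\dots,n\}$. Examples come from a countable set $\mathcal Z$, and hypotheses are bit strings. Throughout, $\alpha,\beta,\delta,\rho\in(0,1)$, $\varepsilon\in(0,1]$ and $M\ge1$.

### 4.2 Online and PAC Learning

A learning problem specifies when a hypothesis *errs* on an example. It also specifies a family of *realizable* finite subsets of $\mathcal Z$, closed under taking subsets. In classification, $h$ errs on $(x,y)$ if $h(x)\ne y$, and a set is realizable if some concept labels it correctly. A sequence is realizable if its set of entries is, and a distribution is realizable if every finite subset of its support is.

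An *$(\alpha,\beta)$-PAC learner* receives i.i.d. examples from any realizable distribution. With probability at least $1-\beta$, it outputs a hypothesis that errs on a fresh example with probability at most $\alpha$.

An *online learner* $\mathcal A$ deterministically maps sequences of examples to hypotheses. It has *mistake bound* $M$ if, on every realizable sequence, there are at most $M$ positions $i$ where $\mathcal A(z_1,\dots,z_{i-1})$ errs on $z_i$. It runs in polynomial time if both $\mathcal A$ and the error test do. By imposing a timeout, we may assume that both are defined on all inputs.

For a finite set $T$, let $A(T)$ be the hypothesis of $\mathcal A$ after reading the elements of $T$ in lexicographic order, each repeated $M+1$ times. A *basis* of $T$ is a subset $B$ with $A(B)=A(T)$.

**Claim 1.** *Let $\mathcal A$ be conservative and order-independent with mistake bound $M$, and let $T$ be realizable.*

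- *(a) $A(T)$ errs on no element of $T$.*
- *(b) If $B\subseteq T$ and $A(B)$ errs on no element of $T$, then $A(B)=A(T)$.*
- *(c) If $T_0\subseteq T_1\subseteq\dots\subseteq T$, then $A(T_i)\ne A(T_{i+1})$ for at most $M$ values of $i$.*
- *(d) $T$ has a basis of size at most $M$.*

*Proof.* By order independence, we may present the examples in any order.

For (a), present the copies of $z$ last. One of them is not a mistake, and from then on the hypothesis stays fixed.

For (b), present $B$ first. No later example causes an update.

For (c), present $T_0$, then $T_1\setminus T_0$, and so on. Each change requires a mistake.

For (d), start with $B=\emptyset$ and add elements of $T$ on which $A(B)$ errs. Each addition changes $A(B)$ by (a), so there are at most $M$ additions by (c). The final $B$ is a basis by (b). ∎

We let $d\in[M]$ be a known bound such that every realizable set has a basis of size at most $d$. One can always take $d=M$. For a dataset $(z_1,\dots,z_n)$ and $T\subseteq[n]$, we abbreviate $A(\{z_j:j\in T\})$ to $A(T)$. Claim 1 then holds for index sets too.

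### 4.3 Differential Privacy and Replicability

An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if

$$\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$$

for all events $E$ and all $S,S'\in\mathcal Z^n$ that differ in one entry. The datasets need not be realizable.

An algorithm is *$\rho$-replicable* [ILPS22] if, for every distribution, two runs with independent samples and shared coins return the same string with probability at least $1-\rho$.

### 4.4 Main Tools

Besides the Chernoff and Hoeffding bounds, we use three standard results.

**Fact 1 (Gaussian composition [BS16]).** *Consider two processes with $\tau$ rounds. Given the earlier outputs $v$, round $t$ outputs $\mu_t(v)$ in the first process and $\mu'_t(v)$ in the second, plus fresh $\mathcal N(0,\sigma^2)$ noise in each coordinate. Suppose $\|\mu_t(v)-\mu'_t(v)\|_2\le\Delta$ for all $t,v$, and put $\kappa=\tau\Delta^2/(2\sigma^2)$. Then the laws $P,P'$ of the two transcripts satisfy $P(E)\le e^{\kappa+2\sqrt{\kappa L}}P'(E)+e^{-L}$ for all events $E$ and all $L>0$.*

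**Fact 2 (Subsampling [BBG18]).** *Running a $(1,\delta)$-private algorithm on $n_0$ out of $n$ entries, chosen uniformly without replacement, is $(\ln(1+(e-1)n_0/n),\delta)$-private.*

**Fact 3 (Efron–Stein [BLM13, Theorem 3.1]).** *Let $f$ be a bounded function of $n$ independent variables, and let $f_i$ be any bounded function of all but the $i$-th. Then $\mathrm{Var}(f)\le\sum_i\mathbb E(f-f_i)^2$.*

## 5 Private Peeling

Let $C$ be a large absolute constant ($C=10^{13}$ suffices), and set

$$L=\Big\lceil\ln\frac{CnM}{\beta\delta}\Big\rceil,\qquad m=\Big\lceil\frac{CMd^3L^2}{\varepsilon^2}\Big\rceil,\qquad \tau=34M,$$

$$R=Lm,\qquad K=100dm,\qquad \theta=\frac{R}{400d},\qquad \sigma=\frac{\theta}{4\sqrt L}.$$

---

**Algorithm 1:** `PrivatePeel`

**Input:** $S=(z_1,\dots,z_n)$. **Output:** A hypothesis, or $\bot$.

1. Set $I_1=[n]$.
2. For $t=1,\dots,\tau$:
   - (a) Draw independent $m$-subsamples $U_{t,1},\dots,U_{t,R}$ of $[n]$, and independent $g_{t,0},\dots,g_{t,n}\sim\mathcal N(0,\sigma^2)$.
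   - (b) For $i\in[R]$, compute $h_{t,i}=A(U_{t,i}\cap I_t)$ and $E_{t,i}=\{j\in I_t: h_{t,i}\text{ errs on }z_j\}$.
   - (c) Let $h_t^*$ be the most frequent string among the $h_{t,i}$, breaking ties lexicographically, and let $N_t$ be its multiplicity. Round $t$ *accepts* if $N_t+g_{t,0}\ge 3R/4$.
   - (d) For $j\in[n]$, let $c_{t,j}=\sum_{i:\,j\in E_{t,i}}\min\{1,K/|E_{t,i}|\}$.
   - (e) Set $I_{t+1}=\{j\in I_t: c_{t,j}+g_{t,j}\le\theta\}$.
3. Return $h_t^*$ for the first accepting round $t$, or $\bot$ if there is none.

---

**Theorem 4 (Restatement of Theorem 2).** *Algorithm 1 makes $\tau R$ calls to $A$ and at most $\tau Rn$ error tests. It has the following properties.*

1. ***Privacy:*** *It is $(\varepsilon,\delta)$-differentially private, for any function $A$.*
2. ***Accuracy:*** *Suppose $\mathcal A$ is as in Claim 1 and $S$ is realizable. With probability at least $1-\beta$, the output is $A(T)$ for some $T\subseteq[n]$, and it errs on $O(M^2d^5L^2/\varepsilon^2)$ entries of $S$.*

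The proof is in Appendix A.

**Remark 1.** The noise is used only in $\tau(n+1)$ threshold tests. Each test is a coin whose bias can be computed to $b$ bits in polynomial time. A finite-precision implementation can therefore be brought within total variation distance $\beta\delta/10$ of Algorithm 1. The proof leaves enough slack for this.

## 6 Private PAC Learning

The PAC learner selects $n_0$ of its $n$ examples at random and runs Algorithm 1 on them, with privacy parameters $(1,\delta)$ and failure probability $\beta/2$.

**Theorem 5 (Restatement of Theorem 1).** *Let $\mathcal A$ be conservative and order-independent, with mistake bound $M$ and bases of size at most $d\le M$. For a suitable $n_0$, the learner above is an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with*

$$n=O\!\left(\frac{M^2d^5}{\alpha\varepsilon}\,\log^2\frac{2M}{\alpha\beta\delta}\right).$$

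*It runs in polynomial time if $\mathcal A$ does.*

The proof is in Appendix B.

### 6.1 Direct Applications

To apply Theorem 5, it is enough to exhibit a suitable online learner. Appendix E does this for each item of Corollary 1.

If hypotheses are encoded in $s$ bits, a standard mixing argument also gives pure privacy with polynomial resources. Take $\delta=\varepsilon\beta2^{-s}$, and with probability $\beta$ replace the output by a uniform $s$-bit string. Every string receives mass $\beta2^{-s}$ from the uniform component. This absorbs the additive term, because $\delta+\beta2^{-s}\le e^\varepsilon\beta2^{-s}$. The result is $(\varepsilon,0)$-private and fails with probability at most $2\beta$.

## 7 Replicable Closure

Let $\mathcal C$ be a family of subsets of a countable domain $\mathcal X$ that contains $\mathcal X$ and is closed under intersections. Write $\mathrm{cl}(T)$ for the smallest member of $\mathcal C$ containing $T$. We say that closures are *efficiently computable* if, given a finite $T$, one can do two things in polynomial time: test membership in $\mathrm{cl}(T)$, and compute an efficiently evaluable description of $\mathrm{cl}(T)$ that depends only on the set $\mathrm{cl}(T)$.

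Let $M$ bound the height of $\mathcal C$, and put $w=\lceil64M^2/\rho^2\rceil$ and $H=\lceil4wM/\rho\rceil$.

---

**Algorithm 2:** `RepClosure`

**Input:** A labeled sample $S$. **Output:** A member of $\mathcal C$.

1. Start with empty layers $P_1,P_2,\dots$.
2. For each positive example $x$ in order, add $x$ to the first layer $P_j$ with $x\notin\mathrm{cl}(P_j)$. Discard $x$ if $x\in\mathrm{cl}(\emptyset)$.
3. Choose $t$ uniformly from $\{w+1,\dots,w+H\}$, and return the description of $\mathrm{cl}(P_t)$.

---

For linear spans, Step 2 computes the stable partition of [KMMST25].

**Theorem 6 (Restatement of Theorem 3).** *Algorithm 2 is $\rho$-replicable for every sample size. It is an $(\alpha,\beta)$-PAC learner for $\mathcal C$ with*

$$n=O\!\left(\frac1\alpha\Big(\frac{M^4}{\rho^3}+M\log\frac1\alpha+\log\frac1\beta\Big)\right).$$

*It runs in polynomial time if closures are efficiently computable.*

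The proof is in Appendix D.

## 8 Limits of the Conversion

Proposition 1 uses the encrypted thresholds of [BCD24]. A concept is given by an encryption key, its public parameters, and a threshold in $[N]$. An instance consists of public parameters and a ciphertext. It is *valid* if the parameters are those of the concept and the ciphertext decrypts to a number in $[N]$. It is labeled $1$ if it is valid and that number is below the threshold.

Given the public parameters, one can do the following efficiently and without error:

- recognize valid instances;
- compare their plaintexts;
- for plaintexts $a<x<b$, decide whether $\lfloor\log_2(x-a)\rfloor<\lfloor\log_2(b-x)\rfloor$.

The main theorem of [BCD24] is that, for a suitable encryption scheme, this class has no polynomial-time private PAC learner. Their assumptions include functional encryption for all circuits, perfectly sound non-interactive zero-knowledge proofs, and a circuit lower bound for exponential time. Appendix F gives the three online learners that complete the proof of Proposition 1.

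## A Proof of Theorem 4

Since $\theta/2=2\sqrt L\,\sigma$, each noise variable satisfies

$$\Pr[|g_{t,j}|\ge\theta/2]\le2e^{-2L}.\tag{1}$$

We also use $\theta/2\le R/800$.

### A.1 Privacy

Let $S$ and $S'$ differ at index $y$. In each round, the number of sets $U_{t,i}$ containing $y$ is binomial with mean $L$. By the Chernoff bound, it is at most $6L$ in all rounds, except with probability $\tau2^{-6L}$. Fix sets $U_{t,i}$ with this property, and fix the values $g_{t,y}$ for all $t$. All of these are drawn independently of the dataset.

Define the *transcript* to be the sequence, over $t\in[\tau]$, of the vectors

$$\big(N_t+g_{t,0},\ (c_{t,j}+g_{t,j})_{j\in[n]\setminus\{y\}}\big).$$

The transcript before round $t$ determines $I_t\setminus\{y\}$ without reference to the dataset. Together with the dataset, it also determines whether $y\in I_t$, by induction on $t$. So each dataset defines a process of the form in Fact 1.

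**Sensitivity.** Fix any transcript for the rounds before $t$, and compare round $t$ under $S$ and $S'$. Subsample $i$ contributes to $(c_{t,j})_{j\ne y}$ a vector with entries in $[0,1]$ and sum at most $K$. Its $\ell_2$-norm is therefore at most $\sqrt K$.

If $y\in U_{t,i}$, the two contributions are nonnegative, so their distance is at most $\sqrt{2K}$.

If $y\notin U_{t,i}$, then $h_{t,i}$ is the same in both runs, and so is $E_{t,i}\setminus\{y\}$. Let $s$ be the size of this set. In each run, $|E_{t,i}|$ is $s$ or $s+1$. If $s<K$, the contributions are equal. Otherwise their distance is at most

$$\sqrt s\Big(\frac Ks-\frac K{s+1}\Big)\le\frac{K}{s^{3/2}}\le\frac1{\sqrt K}.$$

Finally, at most $6L$ hypotheses differ, so $N_t$ changes by at most $6L$. The distance between the two mean vectors is thus at most

$$6L\sqrt{2K}+\frac R{\sqrt K}+6L\le10L\sqrt K=:\Delta.$$

Substituting the parameters gives

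$$\kappa=\frac{\tau\Delta^2}{2\sigma^2}\le5\cdot10^{11}\cdot\frac{Md^3L}{m}\le\frac{\varepsilon^2}{9L}.$$

Hence $\kappa+2\sqrt{\kappa L}\le\varepsilon$. By Fact 1, the transcript laws satisfy $P(E)\le e^\varepsilon P'(E)+e^{-L}$.

**The released hypothesis.** For a transcript $v$, let $o(v)$ and $o'(v)$ be the outputs under $S$ and $S'$. The first accepting round depends only on $v$. If there is none, both outputs are $\bot$.

Draw $v\sim P$. By (1), except with probability $2\tau e^{-2L}$, every accepting round has $N_t>0.74R$ under $S$. In that case $h_t^*$ occurs more than $0.74R-6L>R/2$ times under $S'$ as well, so $o(v)=o'(v)$. Therefore, for every set $F$ of outputs,

$$P(o\in F)\le P(o'\in F)+2\tau e^{-2L}\le e^\varepsilon P'(o'\in F)+e^{-L}+2\tau e^{-2L}.$$

Now average over the fixed coins and add the probability of the excluded ones. The additive term is at most $e^{-L}+2\tau e^{-2L}+\tau2^{-6L}\le\delta/2$.

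### A.2 Accuracy

Condition on the rounds before $t$. The sets $U_{t,i}\cap I_t$ are then independent $m$-subsamples of $I_t$. Consider the following events, with lightness and influence taken relative to $I_t$.

- **(G1)** All noise variables of round $t$ have absolute value below $\theta/2$.
- **(G2)** Every $j\in I_t$ of influence above $1/(100d)$ has $c_{t,j}\ge2\theta$.
- **(G3)** At least $R/2$ of the hypotheses $h_{t,i}$ are light.
- **(G4)** If some hypothesis has probability at least $0.9$ on an $m$-subsample of $I_t$, then $N_t\ge0.8R$.

By (1), (G1) fails with probability at most $2(n+1)e^{-2L}$. For (G2), $c_{t,j}$ is at least the number of light $h_{t,i}$ that err on $z_j$. This number is binomial with mean above $4\theta$, so it is below $2\theta$ with probability at most $e^{-\theta/2}\le e^{-L}$. By Hoeffding's inequality and Lemma 1(1), each of (G3) and (G4) fails with probability at most $e^{-R/50}\le e^{-L}$.

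Thus all four events hold in all rounds, except with probability $\tau(3n+4)e^{-L}\le\beta/2$. Fix such an execution.

**Some round accepts.** Suppose none does. By (G1) and (G4), in no round does a hypothesis have probability at least $0.9$. By (G1) and (G2), $I_{t+1}$ contains only indices of influence at most $1/(100d)$ relative to $I_t$. Let $U$ be a fresh $m$-subsample of $[n]$. Lemma 1(2) gives

$$\sum_{t=1}^{\tau}\Pr_U\big[A(U\cap I_{t+1})\ne A(U\cap I_t)\big]\ge0.03\,\tau>M.$$

But for every $U$, the sets $U\cap I_t$ form a chain. By Claim 1(c), the sum is at most $M$, a contradiction.

**The output has few errors.** By (G1), an index removed in round $t$ has $c_{t,j}>\theta/2$. Since $\sum_jc_{t,j}\le RK$, each round removes at most $2RK/\theta=800dK$ indices.

In the first accepting round $t$, we have $N_t>R/2$ by (G1). So $h_t^*$ is light by (G3), and it errs on at most $K$ indices of $I_t$. Its total number of errors is at most

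$$800dK\tau+K=O(Md^2m)=O(M^2d^5L^2/\varepsilon^2).\qquad∎$$

## B Proof of Theorem 5

We use the usual compression argument.

**Claim 2.** *Let $\Phi$ be a fixed map from sets of at most $d$ examples to hypotheses. Draw $n$ i.i.d. examples, where*

$$\alpha(n-d)\ge\max\{2\ell,\ 8d\ln(n+1)+8\ln(1/\beta)\}.$$

*With probability at least $1-\beta$, the following holds for every set $B$ of at most $d$ sample examples: if $\Phi(B)$ errs on at most $\ell$ entries of the sample, then its error probability is at most $\alpha$.*

*Proof.* Fix at most $d$ positions and condition on their examples $B$. Suppose $\Phi(B)$ has error probability above $\alpha$. Its number of errors on the other positions is binomial with mean above $\alpha(n-d)$. This number is at most $\ell$ with probability at most $e^{-\alpha(n-d)/8}$. Take a union bound over the at most $(n+1)^d$ choices of positions. ∎

*Proof of Theorem 5.* The $n_0$ selected examples are i.i.d. By Theorem 4, with probability at least $1-\beta/2$, the output has the form $A(T)$ and errs on at most

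$$\ell=O\Big(M^2d^5\log^2\frac{2n_0M}{\beta\delta}\Big)$$

of them. It equals $A(B)$ for a basis $B$ of size at most $d$. The condition of Claim 2, with $\Phi=A$ and failure probability $\beta/2$, holds for some

$$n_0=O\Big(\frac{M^2d^5}{\alpha}\log^2\frac{2M}{\alpha\beta\delta}\Big).$$

This proves accuracy. Taking $n=\lceil2n_0/\varepsilon\rceil$ gives $(\varepsilon,\delta)$-privacy by Fact 2. The running time follows from Theorem 4 and Remark 1. ∎

## C Proof of Lemma 1

**Part 1.** If $A(T)$ errs on $z_j$, then $j\notin T$ by Claim 1(a). The event $j\in T$ has probability $1/m$ and is independent of $T\setminus\{j\}$. Hence the expected number of errors of $A(T)$ on $I$ is at most

$$\sum_{j\in I}\Pr\big[A(T\setminus\{j\})\text{ errs on }z_j\big]=m\cdot\mathbb E\,\big|\{j\in T: A(T\setminus\{j\})\text{ errs on }z_j\}\big|.$$

Let $B$ be a basis of $T$ with $|B|\le d$, and let $j\in T\setminus B$. The hypothesis $A(B)=A(T)$ is correct on all of $T$. By Claim 1(b), $A(T\setminus\{j\})=A(B)$, which is correct on $z_j$. So the set on the right is contained in $B$, and the expected number of errors is at most $dm$. Markov's inequality completes the proof.

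**Part 2.** Put $q=\Pr[A(T\cap I')\ne A(T)]$, and let $T_1,T_2$ be independent copies of $T$. For $a\in\{1,2\}$, choose by a fixed rule a basis $B_a$ of $T_a\cap I'$ of size at most $d$. For each $a$, consider three events:

1. $A(B_a)\ne A(T_a)$.
2. $A(T_a)$ is not light.
3. $A(T_a)$ is light and errs on some example indexed by $B_{3-a}$.

The first has probability $q$. The second has probability at most $0.01$, by Part 1. For the third, condition on $T_{3-a}$. This fixes $B_{3-a}$, which consists of at most $d$ indices of influence at most $1/(100d)$. Since $T_a$ is independent of $T_{3-a}$, the third event has probability at most $0.01$.

Suppose none of these six events occurs. Then both $A(B_1)$ and $A(B_2)$ are correct on $B_1\cup B_2$. By Claim 1(b),

$$A(T_1)=A(B_1)=A(B_1\cup B_2)=A(B_2)=A(T_2).$$

Thus $\Pr[A(T_1)\ne A(T_2)]\le2q+0.04$. On the other hand,

$$\Pr[A(T_1)=A(T_2)]\le\max_h\Pr[A(T)=h]<0.9.$$

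Therefore $q\ge0.03$. ∎

## D Proof of Theorem 6

Write $V_j(S)=\mathrm{cl}(P_j)$ for $j\ge1$, and $V_0=\mathcal X$. An example enters $P_j$ only if it lies in the current $V_{j-1}$. Hence $V_0\supseteq V_1\supseteq\cdots$ at all times. Each insertion strictly enlarges a closure, so $|P_j|\le M$.

Because the closures are nested, processing a positive example $x$ has the following effect on them:

> (∗) Simultaneously for all $j\ge1$ with $x\in V_{j-1}$, replace $V_j$ by $\mathrm{cl}(V_j\cup\{x\})$.

**Claim 3 (Interlacing).** *If $S^-$ is obtained by deleting one entry of $S$, then $V_j(S^-)\subseteq V_j(S)\subseteq V_{j-1}(S^-)$ for all $j\ge1$.*

*Proof.* Run the two executions together, with current closures $V_j^-$ and $V_j$. They agree before the deleted entry. By (∗) and nestedness, the inclusions hold just after it.

Consider a later positive example $x$. If (∗) applies to $V_j^-$, then $x\in V_{j-1}^-\subseteq V_{j-1}$, so it also applies to $V_j$. This preserves the first inclusion. If $j\ge2$ and (∗) applies to $V_j$, then $x\in V_{j-1}\subseteq V_{j-2}^-$, so it also applies to $V_{j-1}^-$. This preserves the second inclusion, which is trivial for $j=1$. ∎

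**Replicability.** Put $J=H+2w$, so that $J\le7wM/\rho$. Fix $t$. For each closure $V$ of a finite set, let $f_V(S)$ be the largest $u\in\{0,\dots,w\}$ such that $V_j(S)=V$ whenever $|j-t|<u$. The vector $f(S)$ has exactly one nonzero coordinate, namely $V=V_t(S)$.

By Claim 3,

$$V_{j+1}(S)\subseteq V_j(S^-)\subseteq V_j(S)\quad\text{and}\quad V_j(S^-)\subseteq V_j(S)\subseteq V_{j-1}(S^-).$$

So if one chain equals $V$ on $|j-t|<u$, the other equals $V$ on $|j-t|<u-1$. Each coordinate of $f$ therefore changes by at most $1$, and $\|f(S)-f(S^-)\|_2^2\le2$.

Moreover, $f$ depends only on the first $J$ layers, which contain at most $JM$ entries. Deleting any other entry leaves these layers unchanged. Apply Fact 3 to each of the countably many coordinates and sum. For independent samples $S_1,S_2$, this gives

$$\mathbb E\|f(S_1)-f(S_2)\|_2^2=2\sum_V\mathrm{Var}(f_V)\le4JM.$$

If the nonzero coordinate of $f(S_1)$ equals $w$ and $V_t(S_1)\ne V_t(S_2)$, then the squared distance is at least $w^2$. For every $t$, this has probability at most

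$$\frac{4JM}{w^2}\le\frac{28M^2}{\rho w}\le\frac\rho2.$$

Now fix $S_1$ and let $t$ be random. At most $M$ indices $j\ge1$ have $V_j(S_1)\ne V_{j+1}(S_1)$. Each of them makes the nonzero coordinate smaller than $w$ for at most $2w$ values of $t$. This happens with probability at most $2wM/H\le\rho/2$. The two outputs therefore differ with probability at most $\rho$.

**Accuracy.** On a realizable sample, $V_t$ is contained in the target, so it is correct on all negative examples. A positive example outside $V_t$ lies in one of the first $t-1$ layers, so there are at most $JM=O(M^4/\rho^3)$ of them. Also, $V_t$ is the closure of at most $M$ examples. Claim 2, with $d=M$ and $\ell=JM$, gives the sample bound.

**Running time.** The algorithm performs $O(n^2)$ membership tests and computes one description. ∎

## E Proof of Corollary 1

**Lattices and permutation groups.** The closure algorithm predicts with the closure of the positive examples seen so far. With canonical descriptions, it is conservative and order-independent, and its mistake bound is at most the height. By Theorems 5 and 6, it suffices to bound the height and compute closures.

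For lattices, let $\mathcal X=\{-U,\dots,U\}^r$. The Hermite normal form gives a canonical description and a membership test in polynomial time [KB79]. To bound the height, we argue as in [HSW92]. A strict chain yields points $x_1,x_2,\dots\in\mathcal X$, each outside the lattice generated by its predecessors. At most $r$ of them increase the rank, and each of these multiplies the determinant by at most $\sqrt r\,U$. Every other point divides the determinant by at least $2$. The determinant starts at $1$ and is always at least $1$. So the height is at most $r+r\log_2(\sqrt r\,U)$.

For subgroups of $S_r$, the height is at most $\log_2 r!$ by Lagrange's theorem. Membership and the stabilizer chain are computable in polynomial time [FHL80]. Let $G_i$ be the subgroup of $G$ fixing $1,\dots,i-1$. For every $i$, and every $j$ in the $G_i$-orbit of $i$, list the lexicographically least element of $G_i$ that sends $i$ to $j$. It is found by minimizing the images of $i+1,\dots,r$ in turn along the stabilizer chain. The list generates $G$ and depends only on $G$.

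**Nested differences.** The target is a chain $\mathcal X=C_0\supseteq C_1\supseteq\dots\supseteq C_k$ in a class of height $M$. The label of $x$ is the parity of the largest $i$ with $x\in C_i$.

Following [HSW90], set $W_0=\mathcal X$. For $i=1,\dots,k$, let $W_i$ be the closure of the sample points in $W_{i-1}$ with label $i\bmod2$, or $\emptyset$ if there are none. Predict by the same parity rule. This learner is order-independent. By induction on $i$, we have $W_i\subseteq C_i$, and $W_i$ can only grow as examples arrive.

Let a new example $x$ lie in $W_i$ and in no later set. If it is predicted correctly, it joins the generators of $W_j$ only for some $j\le i$, where it is already in $W_j$. So nothing changes. Otherwise its label is $i+1\bmod2$. Since $x\in C_i$, this forces $i<k$, and $W_{i+1}$ strictly grows. The learner is therefore conservative, with mistake bound $k(M+1)$.

**First consistent concept.** This learner is order-independent. It is conservative because the first consistent concept remains first after an example that it labels correctly. The eluder dimension is the maximum length of a realizable sequence in which each example is misclassified by some concept consistent with all earlier examples. The learner's mistakes form such a sequence.

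For linear functions $\mathbb Z_q^r\to\mathbb Z_q$, the consistent coefficient vectors form a coset of a subgroup. Each mistake at least halves its size, so the mistake bound is $r\log_2q$. The lexicographically least member of the coset is computable in polynomial time from a Hermite normal form, without factoring $q$.

**Weighted automata.** Let $f:\Sigma^*\to\mathbb F$ be computed by a weighted automaton with $r$ states, so that the matrix $(f(uv))_{u,v}$ has rank at most $r$. Examples are strings of bounded length, and every finite set of them is realizable. We use a variant of the learner of [BBBKV00].

Given a set of strings, let $Q$ be the set of all their suffixes, including the empty suffix. Put $\mathrm{row}(u)=(f(uv))_{v\in Q}$. Start with $P=\emptyset$ and a queue containing the empty string. Process each string $u$ in the queue as follows.

- If $\mathrm{row}(u)$ is outside the span of the rows of $P$, add $u$ to $P$ and enqueue $ua$ for every $a\in\Sigma$, in a fixed order.
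- Otherwise, record the unique coefficients $\lambda_{u,p}$ with $\mathrm{row}(u)=\sum_{p\in P}\lambda_{u,p}\,\mathrm{row}(p)$.

This takes polynomial time, since $|P|\le r$. The hypothesis consists of $P$ and the recorded coefficients. Say that it *errs* on $x$ if some recorded identity $f(uv)=\sum_p\lambda_{u,p}f(pv)$ fails for some suffix $v$ of $x$. This can be tested with membership queries.

The learner is order-independent. Adding a string on which it does not err preserves every independence and every recorded identity, so the learner is conservative. A string on which it errs adds a column of $(f(uv))_{u,v}$ outside the span of the columns in $Q$. So the mistake bound is $r$, and Theorem 5 applies.

From the released hypothesis, build an automaton with states $P$. The representations of the empty string and of the strings $pa$ in terms of $P$ give its initial vector and its transitions. Its final weights are $(f(p))_{p\in P}$. Suppose the hypothesis does not err on $x$. By induction on the length of a suffix $v$ of $x$, the automaton started at $p$ computes $f(pv)$ on $v$. Hence it computes $f(x)$. ∎

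## F Proof of Proposition 1

**Order-independent, with a polynomial mistake bound.** We use a variant of the halving learner of [BCD24]. Predict $0$ until a positive example reveals the public parameters. From then on, predict $0$ on invalid instances.

Among all valid examples seen, store a positive one with the largest plaintext $a$ and a negative one with the smallest plaintext $b$. Break ties by the lexicographic order of the ciphertexts. The hypothesis then depends only on the set of examples.

If there is no valid negative example, predict $1$ on all valid instances. Otherwise, on a valid instance with plaintext $x$, predict $1$ if $x\le a$ and $0$ if $x\ge b$. For $a<x<b$, predict $1$ exactly when $\lfloor\log_2(x-a)\rfloor<\lfloor\log_2(b-x)\rfloor$.

At most two mistakes occur before both $a$ and $b$ are defined. After that, a false positive has $x-a<b-x$, and a false negative has $b-x<2(x-a)$. Either mistake shrinks $b-a$ to at most two thirds of its value, and $b-a$ never grows. The mistake bound is $O(\log N)$.

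**Conservative, with a polynomial mistake bound.** Run the previous learner, but pass it only the examples on which it errs.

**Conservative and order-independent.** Order the valid instances by plaintext, breaking ties by ciphertext. Store the largest positive example in this order, and predict $1$ exactly on the valid instances that do not exceed it. If there is no positive example, predict $0$ everywhere. The stored example depends only on the set of examples, and it changes only after a mistake. This learner even has bases of size $d=1$, so the dependence on $M$ in Theorem 5 cannot be replaced by dependence on $d$ alone. ∎
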